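# Opinion Maximization in Social Networks: A 4/5-Approximation by Compensated Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The opinion maximization (OM) problem asks for $k$ opinion leaders that maximize the overall opinion in the Friedkin-Johnsen model. Its known approximation ratio is the $1-1/e$ of greedy selection. For undirected networks with edge weights at most 1 and arbitrary internal opinions in $[0,1]$, we give a randomized polynomial-time algorithm with expected ratio $4/5$. We also bound the decrease of the overall opinion in the equivalent minimization problem. There the algorithm always attains $1-1/e$. It attains $4/5$ up to an additive term proportional to the polarization-disagreement index, and it beats $1-1/e$ with no additive term when the internal opinions are positive and within a factor 7 of one another. The algorithm rounds a semidefinite relaxation one node at a time and lets the undecided nodes absorb part of each rounding error. The result is theoretical, and the running time is much larger than that of greedy selection.

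## 1 Introduction

A campaign that can recruit only a few members of a social network must decide whom to recruit. [Gionis *et al.*, 2013] formalized this as the opinion maximization (OM) problem: in the Friedkin-Johnsen (FJ) model [Friedkin and Johnsen, 1990], fix the expressed opinions of $k$ opinion leaders (OLs) at 1 so that the overall opinion $\mathcal F$ is as large as possible. They proved that OM is NP-hard and that the greedy algorithm (GA) has ratio $1-1/e\approx0.632$.

[Liu *et al.*, 2026] recast OM as an opinion minimization (OMin) problem with objective $\mathcal H$, on undirected networks with edge weights in $(0,1]$. Their main result (Theorem 6) is that an accelerated GA, called DDEA, finds in $\widetilde O(kmn)$ expected time a set $L$ with

$$\mathcal H(\emptyset)-\mathcal H(L)\ge(1-1/e)\big(\mathcal H(\emptyset)-\mathcal H(L^o)-2k\epsilon\big),\tag{1}$$

where $L^o$ is optimal. Both ratios come from submodularity alone, and $1-1/e$ is the limit even for maximum coverage unless P = NP [Feige, 1998]. We know of no published ratio above $1-1/e$ for OM.

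This paper improves the ratio in the model of [Liu *et al.*, 2026]. We first reduce OM to a sparse regression problem whose Gram matrix is the forest matrix. We then show that this matrix dominates $3/10$ of its own diagonal. After that part is split off, the remainder is still positive semidefinite, and rounding errors in it can be cancelled efficiently.

Our contributions are as follows.

- We reduce OM with arbitrary internal opinions to a symmetric opinion coverage (SOC) problem. The reduction preserves every ratio up to $5/6$.
- We design a compensated rounding algorithm (CRA) for SOC with expected ratio $0.8007-O(k^{-1/2})$.
- We obtain expected ratio $4/5$ for OM in polynomial time, using exhaustive search when $k$ is below a large absolute constant.
- For the quantity in (1), we obtain ratio $4/5$ up to a loss that vanishes for equal internal opinions, and never less than $1-1/e$. For unrestricted opinions, we do not improve the worst-case ratio of this particular quantity.

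The full statement is Theorem 4.

## 2 Related Work

**Influence maximization in social networks.** GA has ratio $1-1/e$ under the standard diffusion models [Kempe *et al.*, 2003], and for independent cascades this can be approached in almost linear time [Seddighin, 2026]. On undirected networks, GA gains a positive constant under independent cascades [Khanna and Lucier, 2014], but not under linear thresholds [Schoenebeck *et al.*, 2020].

**Opinion optimization in social networks.** The closest works are [Gionis *et al.*, 2013] and [Liu *et al.*, 2026]. Changing internal rather than expressed opinions gives a different, linear objective, for which fast algorithms exist [Sun and Zhang, 2023; Wang *et al.*, 2025]. Objectives like that of SOC occur in active learning [Ma *et al.*, 2013] and Laplacian column selection [Fornace and Lindsey, 2024], where they are analyzed through submodularity.

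**Relaxation and rounding.** Our relaxation is a perspective-type relaxation of sparse regression [Dong *et al.*, 2015] with nonnegativity constraints added. Moving one pivot while the other coordinates compensate by least squares is the idea of the Gram-Schmidt walk [Bansal *et al.*, 2018] and its ridge version [Harshaw *et al.*, 2024]. Our budget potential uses the effective dimension, as in determinantal sampling [Dereziński *et al.*, 2020]. All the properties we need of these tools are proved below.

## 3 Preliminaries

**Social networks.** The network $\mathcal G=(V,E)$ is undirected, with $n$ nodes and $m$ edges. Its adjacency matrix $\mathbf A$ has entries $a_{uv}\in[0,1]$, and $d_v=\sum_u a_{uv}$. With $\mathbf L$ the Laplacian, put $\mathbf M=\mathbf I+\mathbf L$. The forest matrix $\mathbf F=\mathbf M^{-1}=(f_{uv})$ is symmetric, and $\mathbf F\mathbf 1=\mathbf 1$. For $L\subseteq V$, let $\mathbf F^L$ be the inverse of the principal submatrix of $\mathbf M$ on $V\setminus L$, padded with zeros.

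We write $\succeq$ for the semidefinite order and $\ge$ for the entrywise order. Running times count real arithmetic operations, including square roots. All constants in $O(\cdot)$ are absolute.

**Opinion maximization.** At equilibrium, a node $v$ that is not an OL and has internal opinion $r_v$ expresses $z_v=(r_v+\sum_u a_{uv}z_u)/(1+d_v)$.

**Problem 1** (OM [Gionis *et al.*, 2013])**.** *Given $\mathcal G$, $k$ and $\mathbf r\in[0,1]^V$, choose a set $L$ of $k$ OLs, all expressing 1, to maximize $\mathcal F(L)=\sum_v z_v$.*

Replacing each opinion $z$ by $1-z$ gives OMin, with internal opinions $\mathbf s=\mathbf 1-\mathbf r$ and OLs expressing 0. Its objective is $\mathcal H(L)=\mathbf 1^\top\mathbf F^L\mathbf s=n-\mathcal F(L)$. We denote the decrease in (1) by

$$\mathcal R(L)=\mathcal H(\emptyset)-\mathcal H(L)=\mathbf 1^\top(\mathbf F-\mathbf F^L)\mathbf s=\mathcal F(L)-\mathbf 1^\top\mathbf r .$$

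The three functions have the same optimal set $L^o$. We assume $\mathbf s\ne\mathbf 0$, since otherwise they are constant.

## 4 Problem Reformulation

**Formulation of symmetric opinion coverage.** The function $\mathcal R$ pairs two different vectors. We replace it by a quadratic form.

**Problem 2** (SOC)**.** *Given $\mathcal G$, $k$ and a nonzero $\mathbf b\ge\mathbf 0$, choose $L$ with $|L|=k$ to maximize $Q_{\mathbf b}(L)=\mathbf b^\top(\mathbf F-\mathbf F^L)\mathbf b$.*

Let $Q^*$ be the optimum. Let $\mathbf N=\operatorname{diag}(f_{vv}^{-1/2})$, $\mathbf C=\mathbf{NFN}$ and $\mathbf p=\mathbf{NFb}$. The matrix $\mathbf C$ has unit diagonal.

**Lemma 1.** *The matrix $\mathbf F-\mathbf F^L$ lies between $\mathbf 0$ and $\mathbf F$ in both orders. Moreover:*

- *$Q_{\mathbf b}$ is monotone. If $|S|\ge k$, a uniformly random $k$-subset of $S$ has expected value at least $kQ_{\mathbf b}(S)/|S|$.*
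- *$Q_{\mathbf b}(L)$ is the maximum of $2\mathbf p^\top\mathbf y-\mathbf y^\top\mathbf C\mathbf y$ over vectors $\mathbf y$ supported on $L$, and the maximizer is nonnegative.*

*Proof.* The Neumann series writes $\mathbf F^L_{uv}$ as a sum of nonnegative weights, independent of $L$, over the walks from $u$ to $v$ that avoid $L$. So $Q_{\mathbf b}(L)$ is a total weight of walks that meet $L$. This gives the entrywise bounds and the first item.

Block inversion gives $\mathbf F-\mathbf F^L=\mathbf F_{\cdot L}(\mathbf F_{LL})^{-1}\mathbf F_{L\cdot}$. This yields the semidefinite bounds and the maximum. The maximizer satisfies $\mathbf{Ny}=\mathbf M(\mathbf F-\mathbf F^L)\mathbf b$, whose entry at $v\in L$ is $b_v+(\mathbf A\mathbf F^L\mathbf b)_v\ge0$. □

Let $\bar s=\mathbf 1^\top\mathbf s/n$, and let $\mathcal I=(\mathbf s-\bar s\mathbf 1)^\top\mathbf F(\mathbf s-\bar s\mathbf 1)$ be the polarization-disagreement index [Musco *et al.*, 2018]. If $s_{\min}>0$, put $\chi=s_{\max}/s_{\min}$.

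**Theorem 1** (Reduction to SOC)**.** *Let $0<\alpha\le5/6$, and let $L$ be a random $k$-set with $\mathbb E\,Q_{\mathbf b}(L)\ge\alpha Q^*$.*

1. *If $\mathbf b=\mathbf s+\frac25\mathbf r$, then $\mathbb E\,\mathcal F(L)\ge\alpha\mathcal F(L^o)$.*
2. *If $\mathbf b=\mathbf s+\bar s\mathbf 1$, then $\mathbb E\,\mathcal R(L)\ge\alpha\mathcal R(L^o)-\mathcal I/(4\bar s)$.*
3. *If $s_{\min}>0$ and $\mathbf b=\mathbf s+\sqrt{s_{\min}s_{\max}}\,\mathbf 1$, then $\mathbb E\,\mathcal R(L)\ge\frac{4\sqrt\chi}{(1+\sqrt\chi)^2}\,\alpha\mathcal R(L^o)$.*

*Proof.* For item 1, write $[\mathbf x,\mathbf x']=\mathbf x^\top(\mathbf F-\mathbf F^L)\mathbf x'$. Since $\mathbf 1^\top\mathbf r=\mathbf r^\top\mathbf{Fs}+\mathbf r^\top\mathbf{Fr}$,

$$\mathcal F(L)-Q_{\mathbf b}(L)=\mathbf r^\top\mathbf{Fs}+\tfrac15[\mathbf r,\mathbf s]+\mathbf r^\top\mathbf{Fr}-\tfrac4{25}[\mathbf r,\mathbf r].$$

For every $L$, this lies between $\mathbf r^\top\mathbf{Fs}+\frac{21}{25}\mathbf r^\top\mathbf{Fr}$ and $\frac65\mathbf r^\top\mathbf{Fs}+\mathbf r^\top\mathbf{Fr}$. Its value at $L$ is therefore at least $5/6$ of its value at $L^o$. Adding $\mathbb E\,Q_{\mathbf b}(L)\ge\alpha Q_{\mathbf b}(L^o)$ proves item 1.

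For $\mu>0$, let $\mathbf b=\mathbf s+\mu\mathbf 1$ and $\mathbf b'=\mathbf s-\mu\mathbf 1$. Then $4\mu\mathcal R=Q_{\mathbf b}-Q_{\mathbf b'}$ and $0\le Q_{\mathbf b'}\le\mathbf b'^\top\mathbf F\mathbf b'$. Taking $\mu=\bar s$ proves item 2.

For $\mu=\sqrt{s_{\min}s_{\max}}$, we have $|b'_v|\le\theta b_v$ with $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$. Hence $Q_{\mathbf b'}\le\theta^2Q_{\mathbf b}$, which proves item 3. □

**Properties of the forest matrix.** The assumption $a_{uv}\le1$ enters only through the next two lemmas. Both use

$$\frac1{f_{vv}}=\min_{\phi_v=1}\Big\{\sum_u\phi_u^2+\sum_{\{u,w\}\in E}a_{uw}(\phi_u-\phi_w)^2\Big\}\tag{2}$$

and the series inequality $a(x-\phi)^2+c\phi^2\ge\frac{ac}{a+c}x^2$.

**Lemma 2.** *If $|P|\le2$, then $(\mathbf C^{-1})_{PP}\preceq2\mathbf I$.*

*Proof.* Keeping only the edges at $v$ in (2) gives the known bound $1/f_{vv}\ge1+\sum_u a_{uv}/(1+a_{uv})\ge(2+d_v)/2$. Also $\mathbf M_{PP}\preceq\operatorname{diag}(2+d_v)_{v\in P}$, because its off-diagonal entry has absolute value at most 1. □

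**Lemma 3.** $\mathbf C\succeq\frac3{10}\mathbf I$.

*Proof.* Fix $\mathbf z\in\mathbb R^V$. We must show $\mathbf z^\top\mathbf{Mz}\le\frac{10}3\sum_v z_v^2/f_{vv}$. Split $V$ into two sides according to whether $z_v\ge0$. Let $\delta_v$ be the total weight of the edges from $v$ to the opposite side, and let $\bar\delta_v=\delta_v+\frac12$.

Fix $v$. We bound (2) from below using disjoint portions of its terms. For $w\ne v$ on the side of $v$, half of $\phi_w^2$ gives

$$a_{vw}(1-\phi_w)^2+\tfrac12\phi_w^2\ge a_{vw}/3 .$$

Divide the other half among the neighbors $u$ of $v$ on the opposite side, in proportion to $a_{uv}$:

$$a_{uw}(\phi_u-\phi_w)^2+\frac{a_{uv}}{2\delta_v}\phi_w^2\ge\frac{a_{uw}a_{uv}}{2\bar\delta_v}\phi_u^2 .$$

For a fixed $u$, sum this over $w$ and add $a_{uv}(1-\phi_u)^2+a_{uv}\phi_u^2$. The total is at least

$$a_{uv}\,\pi\Big(\frac{\delta_u-a_{uv}}{2\bar\delta_v}\Big),\qquad \pi(x)=\frac{1+x}{2+x}.$$

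As $0\le\pi'\le1/4$ on $[0,\infty)$, this is at least $a_{uv}\big(\pi_{vu}-3/(16\bar\delta_v)\big)$, where $\pi_{vu}=\pi\big(\bar\delta_u/(2\bar\delta_v)\big)$. Including $\phi_v^2=1$, we get

$$\frac1{f_{vv}}\ge\frac{13}{16}+\sum_{w\text{ same side}}\frac{a_{vw}}3+\sum_{u\text{ opposite}}a_{uv}\pi_{vu}.\tag{3}$$

An edge within one side has $(z_v-z_w)^2\le z_v^2+z_w^2$. For an edge between the sides, put $x=\bar\delta_u/\bar\delta_v$. Then

$$\frac1{\pi_{vu}}+\frac1{\pi_{uv}}=2+\frac2{2+x}+\frac{2x}{2x+1}=\frac{10}3-\frac{2(x-1)^2}{3(2+x)(2x+1)} .$$

By Cauchy-Schwarz, $(z_u-z_v)^2\le\frac{10}3(\pi_{vu}z_v^2+\pi_{uv}z_u^2)$. Summing over the edges, adding $\sum_v z_v^2$ and using (3) finishes the proof. □

## 5 Semidefinite Relaxation Scheme

We fix the constants

$$\eta=\tfrac3{10},\qquad\gamma=\tfrac95,\qquad\rho=\tfrac{36}{35},\qquad\alpha_0=\tfrac1\rho-\tfrac{25}{81\gamma}=\tfrac{2335}{2916}>0.8007 .$$

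By Lemma 3, $\mathbf G=\mathbf C-\eta\mathbf I$ is the Gram matrix of vectors $\psi_v$ with $\|\psi_v\|^2=0.7$. For $\kappa\in[0,1/\eta]^V$, define

$$\Sigma_\kappa=\sum_v\kappa_v\psi_v\psi_v^\top,\qquad G^\kappa_{uv}=\psi_u^\top(\mathbf I+\Sigma_\kappa)^{-1}\psi_v,$$

$$\Phi(\kappa)=\operatorname{tr}\big(\Sigma_\kappa(\mathbf I+\Sigma_\kappa)^{-1}\big)=\sum_v\kappa_vG^\kappa_{vv}.$$

Then $\mathbf G^\kappa\preceq\mathbf G$, and the effective dimension $\Phi$ is concave and nondecreasing. Let $\kappa\setminus v$ be $\kappa$ with its $v$-entry set to 0, and put

$$g_v=G^{\kappa\setminus v}_{vv},\qquad h_v=\|(\mathbf I+\Sigma_{\kappa\setminus v})^{-1}\psi_v\|^2,\qquad \xi_v=\frac{g_v-1/5}{(1+\kappa_vg_v)(1+\kappa_v/5)}.$$

The Sherman-Morrison formula gives, for all $u$ and $v$,

$$G^\kappa_{uv}=\frac{G^{\kappa\setminus v}_{uv}}{1+\kappa_vg_v},\qquad \Phi(\kappa)-\Phi(\kappa\setminus v)=\frac{\kappa_vh_v}{1+\kappa_vg_v}.\tag{4}$$

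**Lemma 4.** *For every $\kappa\in[0,1/\eta]^V$:*

- *(a) $1/5\le g_v\le0.7$ and $g_v^2/0.7\le h_v\le0.7$.*
- *(b) $\eta+h_v\ge(\eta+g_v)^2\ge2(g_v-1/5)$.*
- *(c) $\mathbf G^\kappa\ge\mathbf 0$ and $G^\kappa_{vv}\ge0.12$.*
- *(d) $(G^\kappa_{uv})^2\le\xi_u\xi_v$ for $u\ne v$, and $\kappa_u^2\xi_u\le1$.*

*Proof.* Let $|P|\le2$. Obtain $\kappa'$ from $\kappa$ by zeroing the entries in $P$. Let $T$ be the support of $\kappa'$, and let $\mathbf B=\mathbf G^{\kappa'}_{PP}$. By continuity, we may assume that all $\kappa_w<1/\eta$. With $\mathbf E=\operatorname{diag}(1/\kappa_w-\eta)_{w\in T}$, the Woodbury identity gives

$$\mathbf B+\eta\mathbf I=\mathbf C_{PP}-\mathbf C_{PT}(\mathbf C_{TT}+\mathbf E)^{-1}\mathbf C_{TP}=\big((\mathbf C^{-1}+\mathbf E^{-1})^{-1}\big)_{PP},$$

where $\mathbf E^{-1}$ is padded with zeros.

The matrix $\mathbf C^{-1}+\mathbf E^{-1}$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. By the Schur complement formula and Lemma 2, the $P$-block of this inverse dominates $((\mathbf C^{-1})_{PP})^{-1}\succeq\frac12\mathbf I$. Hence $\mathbf B\succeq\frac15\mathbf I$ and $\mathbf B\ge\mathbf 0$.

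In particular $g_v\ge1/5$. The rest of (a) follows from $\Sigma_\kappa\succeq\mathbf 0$ and Cauchy-Schwarz. For (b), Cauchy-Schwarz gives $(\eta+h_v)(\eta+0.7)\ge(\eta+g_v)^2$, and $x^2\ge2x-1$ gives the second inequality. For (c), apply (4) at $u$ and at $v$, and use $g_v\ge1/5$ and $\kappa_v\le10/3$.

For (d), take $P=\{u,v\}$. Then

$$\mathbf G^\kappa_{PP}=(\mathbf B^{-1}+\operatorname{diag}\kappa_P)^{-1}\succeq(5\mathbf I+\operatorname{diag}\kappa_P)^{-1}.$$

The difference of the two sides has diagonal $(\xi_u,\xi_v)$, which proves the first claim. Finally, $\kappa_u^2\xi_u$ increases with $g_u$ and $\kappa_u$, and it equals 1 at $g_u=0.7$, $\kappa_u=10/3$. □

**Fractional OL sets.** A *state* consists of:

- disjoint sets $S$ (selected nodes) and $U$ (undecided nodes);
- a vector $\mathbf y$ that is positive on $S\cup U$ and zero elsewhere;
- numbers $q_u\in(0,1]$ for $u\in U$.

A state determines $\kappa_u=\min\{\gamma q_u,1\}/\eta$ on $U$, with $\kappa=0$ elsewhere. Its *energy* and *budget* are

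$$\mathcal E=-2\mathbf p^\top\mathbf y+\mathbf y^\top\mathbf{Gy}+\eta\sum_{v\in S}y_v^2+\eta\sum_{u\in U}\frac{y_u^2}{q_u},\qquad \mathcal B=|S|+\rho\Big(\sum_{u\in U}q_u+\frac{\Phi(\kappa)}\gamma\Big).$$

If $U=\emptyset$, then $\mathcal B=|S|$, and $Q_{\mathbf b}(S)\ge-\mathcal E$ by Lemma 1.

We obtain the initial state from the semidefinite program

$$\begin{aligned}\max\ \ &2\mathbf p^\top\bar{\mathbf y}-\langle\mathbf C,\mathbf Y\rangle\\ \text{s.t.}\ \ &\mathbf Y\succeq\bar{\mathbf y}\bar{\mathbf y}^\top,\quad \mathbf Y,\bar{\mathbf y},\mathbf x\ge\mathbf 0,\quad \bar y_v^2\le x_vY_{vv},\quad \textstyle\sum_v x_v\le k.\end{aligned}\tag{5}$$

By Lemma 1, an optimal set gives a feasible point of value $Q^*$. Scale $\mathbf b$ so that $\max_v p_v=1$. Then $Q^*\ge1$, and by Lemma 3 this point has $\operatorname{tr}\mathbf Y\le n/\eta^2$. With that constraint added, (5) is bounded and strictly feasible. So for $k\ge2$, a feasible point of value $Z\ge(1-1/k)Q^*$ can be found in polynomial time [Grötschel *et al.*, 1988].

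If $\bar{\mathbf y}$ has at most $k$ nonzero entries, its support already has value at least $Z$. Otherwise we use the following theorem.

**Theorem 2** (Initial State)**.** *From a feasible point of (5) with value $Z$ and $|\operatorname{supp}\bar{\mathbf y}|>k$, one can compute in polynomial time a state with $S=\emptyset$, $\mathcal B\le k+1$ and $\mathcal E\le-\alpha_0Z$.*

*Proof.* Let $U=\operatorname{supp}\bar{\mathbf y}$. All sums below run over $U$. We may assume $x_v=\bar y_v^2/Y_{vv}\le1$. For $\nu>0$, set

$$q_v=\min\{1,\eta Y_{vv}/(\gamma\nu)\},\qquad\text{so that}\qquad\kappa_v=\min\{Y_{vv}/\nu,1/\eta\}.$$

The budget is continuous and nonincreasing in $\nu$. It exceeds $k$ for small $\nu$ and tends to 0 as $\nu\to\infty$. Choose $\nu$ by bisection so that $k\le\mathcal B\le k+1$. Put

$$\sigma=\bar{\mathbf y}^\top\mathbf G\bar{\mathbf y},\qquad e_1=\sum(\eta Y_{vv}-\nu)_+,\qquad e_2=\sum(\eta Y_{vv}-\gamma\nu)_+ .$$

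Write $\mathbf C=\eta\mathbf I+(\mathbf G-\mathbf G^\kappa)+\mathbf G^\kappa$. The second term is positive semidefinite and the third is nonnegative. Hence

$$\langle\mathbf C,\mathbf Y\rangle\ge\eta\sum Y_{vv}+\sigma-\bar{\mathbf y}^\top\mathbf G^\kappa\bar{\mathbf y}+\sum Y_{vv}G^\kappa_{vv}.\tag{6}$$

By the choice of $q$ and Lemma 4(c),

$$\eta\sum Y_{vv}=\gamma\nu\sum q_v+e_2,\qquad \sum Y_{vv}G^\kappa_{vv}\ge\nu\Phi(\kappa)+\tfrac25e_1 .$$

On $U$, let $\mathbf K=\operatorname{diag}\kappa$ and $\mathbf X=\mathbf K^{1/2}\mathbf G\mathbf K^{1/2}$. Then

$$\mathbf K^{1/2}\mathbf G^\kappa\mathbf K^{1/2}=\mathbf X(\mathbf I+\mathbf X)^{-1}.\tag{7}$$

For $z\ge0$ we have $z/(1+z)\le(25+16z)/81$, since this is equivalent to $(5-4z)^2\ge0$. Also $\bar y_v^2/\kappa_v=x_v\max\{\nu,\eta Y_{vv}\}$. Therefore

$$\bar{\mathbf y}^\top\mathbf G^\kappa\bar{\mathbf y}\le\tfrac{16}{81}\sigma+\tfrac{25}{81}\sum\frac{\bar y_v^2}{\kappa_v}\le\tfrac{16}{81}\sigma+\tfrac{25}{81}(\nu k+e_1).$$

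Substitute these bounds into (6). Using $\frac25>\frac{25}{81}$, $\frac{65}{81}>\alpha_0$ and $\mathcal B\ge k$, we obtain

$$\langle\mathbf C,\mathbf Y\rangle\ge\tfrac{65}{81}\sigma+\frac{\gamma\nu k}\rho-\tfrac{25}{81}\nu k+e_2\ge\alpha_0(\sigma+\gamma\nu k+e_2).$$

On the other hand,

$$\eta\sum\frac{\bar y_v^2}{q_v}=\sum x_v\max\{\gamma\nu,\eta Y_{vv}\}\le\gamma\nu k+e_2 .$$

So $\mathbf y=\alpha_0\bar{\mathbf y}$ has energy at most $-2\alpha_0\mathbf p^\top\bar{\mathbf y}+\alpha_0\langle\mathbf C,\mathbf Y\rangle=-\alpha_0Z$. □

## 6 Compensated Rounding Algorithm

CRA empties $U$ by steps that do not increase $\mathcal E+\lambda\mathcal B$ in expectation, where $\lambda>0$ is the current price of one OL. For $v\in U$, define

$$\tau_v=\sqrt{\frac\lambda{\eta+h_v}},\qquad \ell_v=\begin{cases}\eta+h_v/(1+\kappa_vg_v)^2,&\gamma q_v<1,\\ \eta,&\gamma q_v\ge1.\end{cases}$$

The budget is concave in $q_v$. By (4), its right derivative in $q_v$ is $\rho\ell_v/\eta$, and $\eta\le\ell_v\le1$.

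**Algorithm 1** Step($\lambda$)

**Input:** a state with $U\neq\emptyset$; a price $\lambda>0$.
**Output:** the state obtained from the first applicable rule.

1. *Select.* If some $v\in U$ has $y_v\ge\tau_v$, move $v$ to $S$.
2. *Tighten.* If some $u\in U$ has $q_u>\eta y_u/\sqrt{\lambda\ell_u}$, divide $q_u$ by $\rho$.
3. *Pivot.*
   - Take $v\in U$ with $(\mathbf G^\kappa\kappa)_v\le1$. Put $x=y_v/\tau_v$, and $\omega_u=\kappa_uG^{\kappa\setminus v}_{uv}$ for $u\in U\setminus\{v\}$.
   - With probability $x$, set $\zeta=\tau_v-y_v$ and move $v$ to $S$. Otherwise set $\zeta=-y_v$ and delete $v$ from $U$.
   - Add $\zeta$ to $y_v$. For each remaining $u\in U$, subtract $\zeta\omega_u$ from $y_u$ and rescale $q_u$ so that $q_u/y_u$ is unchanged.
   - *Cleanup.* Move every $u$ with $q_u>1$ to $S$.

A pivot exists because (7) gives $\kappa^\top\mathbf G^\kappa\kappa\le\sum_v\kappa_v$. By (4), $(\mathbf G^\kappa\kappa)_v=(\kappa_vg_v+\sum_u\omega_u)/(1+\kappa_vg_v)$. Together with Lemma 4(c), this gives

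$$\omega_u\ge0,\qquad\sum_u\omega_u\le1.\tag{8}$$

In Lemmas 5–7 we take $\lambda=1$. The general case follows by dividing $\mathbf y$ and $\mathbf p$ by $\sqrt\lambda$.

Removing $v$ from $U$ releases the budget

$$\beta_v=\rho\Big(q_v+\frac{\kappa_vh_v}{\gamma(1+\kappa_vg_v)}\Big).$$

The next lemma shows that this, together with the released energy, pays for rounding $v$.

**Lemma 5.** *For every $v\in U$ and $y\ge0$,*

$$2y\sqrt{\eta+h_v}-h_vy^2\le\eta y^2/q_v+\beta_v.\tag{9}$$

*Proof.* We drop the subscript $v$.

*Case $\gamma q\ge1$.* Here $\kappa=1/\eta$, so the right side of (9) is at least $2y\sqrt\eta+h/(\gamma(\eta+g))$. Maximizing over $y$ and using Lemma 4(b),

$$2y\big(\sqrt{\eta+h}-\sqrt\eta\big)-hy^2\le\frac h{(\sqrt{\eta+h}+\sqrt\eta)^2}\le\frac h{4\sqrt\eta\,(\eta+g)}.$$

Since $4\sqrt\eta>\gamma$, (9) follows.

*Case $\gamma q<1$.* Here $q=\eta\kappa/\gamma$. After maximizing over $y$, (9) becomes

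$$\frac{\eta+h}{1+\kappa h/\gamma}\le\rho\Big(\eta+\frac h{1+\kappa g}\Big).$$

Write $h=0.7t^2$. Lemma 4(a) gives $2/7\le t\le1$ and $g\le0.7t$. It suffices to treat $g=0.7t$. With $z=0.7t\kappa$, $c_1=5t/9$ and $c_2=3/(3+7t^2)$, the inequality reads $1+z\le\rho(1+c_1z)(1+c_2z)$, that is,

$$1-\big(35-36(c_1+c_2)\big)z+36c_1c_2z^2\ge0.\tag{10}$$

Suppose $t\le3/7$. Then $3+7t^2\ge10t$, so $c_2\ge1-0.7t\ge0.7$. Hence $c_1+c_2\ge0.93$ and $c_1c_2\ge1/9$. The left side of (10) is at least $1-1.52z+4z^2>0$.

Suppose $t\ge3/7$. Then $3+7t^2\le10t$, so $c_1c_2\ge1/6$. Also $c_1+c_2\ge0.84$, because on $[0,1]$

$$(3+7t^2)(c_1+c_2-0.84)=\tfrac{35}9t^3-5.88t^2+\tfrac53t+0.48\ge\big(t-\tfrac56\big)^2\big(\tfrac{35}9t+\tfrac35\big).$$

(The difference of the last two expressions is at least $0.06-0.04t$.) The left side of (10) is at least $1-4.76z+6z^2$, which is positive as $4.76^2<24$. □

Next we show that compensation keeps the weights positive and bounded.

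**Lemma 6.** *In a pivot step, every $u\in U\setminus\{v\}$ satisfies $(\tau_v-y_v)\omega_u<y_u$ and $y_v\omega_u\le1/\sqrt2$.*

*Proof.* The first two rules do not apply. So $x<1$, and every $w\in U$ has

$$\kappa_w\le\gamma q_w/\eta\le\gamma y_w/\sqrt{\ell_w}.\tag{11}$$

Let $\hat g=g_v-1/5\le1/2$. Lemma 4(b) gives $\tau_v^2\hat g\le1/2$, and hence $\tau_v\hat g\le1/2$. By (11), $\kappa_v\hat g\le\gamma x/(2\sqrt\eta)\le2x$. Now (4) and Lemma 4(d) give

$$\big(G^{\kappa\setminus v}_{uv}\big)^2\le\xi_u\hat g\,\frac{1+\kappa_vg_v}{1+\kappa_v/5}\le\xi_u\hat g(1+2x).$$

Using $(1-x)^2(1+2x)\le1$ and (11) for $u$, we get

$$\Big(\frac{(\tau_v-y_v)\omega_u}{y_u}\Big)^2\le\frac{\gamma^2\xi_u}{2\ell_u}.\tag{12}$$

If $\gamma q_u\ge1$, then $\xi_u\le\eta^2$ by Lemma 4(d), so $\xi_u/\ell_u\le0.3$. Otherwise, Lemma 4(a) gives

$$\xi_u\le\tfrac57G^\kappa_{uu},\qquad \ell_u\ge\eta+(G^\kappa_{uu})^2/0.7\ge1.3\,G^\kappa_{uu},$$

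so $\xi_u/\ell_u<0.55$. In both cases the right side of (12) is below $0.9$. This proves the first claim.

For the second claim, apply Lemma 4(d) to the vector $\kappa\setminus v$. It gives $\omega_u^2\le\hat g$, so $y_v^2\omega_u^2\le\tau_v^2\hat g\le1/2$. □

**Lemma 7.** *Algorithm 1 returns a state. If $J$ is the number of nodes that it adds to $S$, then:*

- *(a) $\mathbb E[\Delta\mathcal E+\lambda\Delta\mathcal B]\le0$.*
- *(b) $|\Delta\mathcal B|=O(1)$. A tightening step has $\Delta\mathcal B\le0$, and the other steps have $\mathbb E|\Delta\mathcal B|=O(\mathbb EJ)$.*

*Proof.* Lemma 6 and the cleanup ensure that the output is a state.

*Select.* At $y=\tau_v$, (9) reads $1+\eta\tau_v^2\le\eta\tau_v^2/q_v+\beta_v$. Since $q_v\le1$, this remains true with $y_v\ge\tau_v$ in place of $\tau_v$, which is (a). Part (b) holds because $J=1$ and $\beta_v=O(1)$.

*Tighten.* We have $\Delta\mathcal E=(\rho-1)\eta y_u^2/q_u$. Concavity gives $\Delta\mathcal B\le-(\rho-1)q_u\ell_u/\eta$. The sum is negative by the condition of the rule. Part (b) holds because $\mathcal B$ is $(\rho/\eta)$-Lipschitz in $q_u$.

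*Pivot, before cleanup.* We use the formulas for $\mathcal E$ and $\mathcal B$ even if some $q_u$ exceeds 1. We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=y_v(\tau_v-y_v)$. Moreover,

$$\psi_v-\sum_u\omega_u\psi_u=(\mathbf I+\Sigma_{\kappa\setminus v})^{-1}\psi_v .$$

So $-2\mathbf p^\top\mathbf y+\mathbf y^\top\mathbf{Gy}$ grows by $h_vy_v(\tau_v-y_v)$ in expectation.

For $u\ne v$, both $q_u$ and $y_u^2/q_u$ are affine in $\zeta$, so their means do not change. Since $\Phi$ is a concave function of $q$, its new mean is at most $\Phi(\kappa\setminus v)$. The node $v$ releases $\eta y_v^2/q_v+\beta_v$, and with probability $x$ it costs $1+\eta\tau_v^2$. The total expected cost is

$$x(1+\eta\tau_v^2)+h_vy_v(\tau_v-y_v)=2y_v\sqrt{\eta+h_v}-h_vy_v^2 ,$$

which is at most the released amount by Lemma 5.

*Cleanup.* Before the step, each $u\in U$ has

$$y_u<\tau_u\le\sqrt{14/5},\qquad q_u\le\sqrt\eta\,y_u<11/12.\tag{13}$$

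Suppose $q_u>1$ after the update, and let $z=\sqrt\eta\,y_u$ for the new $y_u$. The ratio $q_u/y_u$ is preserved, so $z\ge q_u>1$. Lemma 6 gives $z\le\sqrt\eta\,(\sqrt{14/5}+1/\sqrt2)<1.304$.

When $u$ is moved, $\kappa_u=1/\eta$. So Lemma 4(a) gives

$$\beta_u=\rho q_u+\frac{\rho h_u}{\gamma(\eta+g_u)}\ge\rho q_u+\frac{16}{245}.$$

Since $2\sqrt\rho>2.028$, the move changes $\mathcal E+\mathcal B$ by

$$1+z^2-z^2/q_u-\beta_u\le1+z^2-2.028z-0.065 .$$

This convex function is negative at $z=1$ and at $z=1.304$. Thus (a) holds for pivot steps.

For (b), (8) and (13) give $\sum_{u\ne v}|\Delta q_u|\le\sqrt\eta\,|\zeta|<11/12$. Each node moved by the cleanup gained more than $1/12$, so $J\le12$. Also $\beta_v=O(q_v)=O(x)$, and $|\zeta|=O(x)$ unless $v$ is selected. Hence $|\Delta\mathcal B|=O(x+J)$. Finally, $x\le\mathbb EJ$. □

It remains to enforce the cardinality constraint. We raise the price whenever the budget exceeds $k$, using the penalty

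$$W(B)=\Lambda\big(B+(B-k)_+^2\big),\qquad\Lambda=Z/k^{3/2}.$$

**Algorithm 2** CRA

**Input:** $\mathcal G$; $k\ge2$; $\mathbf b$.
**Output:** a set $L$ of $k$ OLs.

1. Find a feasible point of (5) with value $Z\ge(1-1/k)Q^*$.
2. If $|\operatorname{supp}\bar{\mathbf y}|\le k$, set $S=\operatorname{supp}\bar{\mathbf y}$ and go to line 5.
3. Build the state of Theorem 2.
4. While $U\ne\emptyset$, call Step($W'(\mathcal B)$).
5. If $|S|>k$, return a uniformly random $k$-subset of $S$. Otherwise return any $k$-set containing $S$.

**Theorem 3** (Approximation Ratio for SOC)**.** *On undirected networks with edge weights at most 1, CRA runs in polynomial time, and*

$$\mathbb E\,Q_{\mathbf b}(L)\ge\big(\alpha_0-O(k^{-1/2})\big)Q^* .$$

*Proof.* We may assume that line 3 is reached.

There are at most $n$ select and pivot steps. The ratio $q_u/y_u$ changes only by tightening, which divides it by $\rho$ and requires it to exceed $\eta/\sqrt\lambda$. Since $\mathcal B=O(n)$, we always have $\lambda=O(n\Lambda)$. The initial ratio is at most $1/(\alpha_0\bar y_u)$, and $\bar y_u$ has polynomial bit length. So the number of steps is polynomially bounded.

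From now on, $S$ is the final selected set. By Lemma 7(b), the expected sum of $|\Delta\mathcal B|$ over the select and pivot steps is $O(\mathbb E|S|)$. Tightening only lowers $\mathcal B$, and $\mathcal B\ge0$. Its total effect is therefore at most $k+1$ plus the corresponding sum over the other steps. As all increments are bounded, there is an absolute constant $K$ with

$$\mathbb E\sum(\Delta\mathcal B)^2\le K(k+\mathbb E|S|).\tag{14}$$

The penalty satisfies $W(B+\Delta)\le W(B)+W'(B)\Delta+\Lambda\Delta^2$. By Lemma 7(a), each step raises $\mathcal E+W(\mathcal B)$ by at most $\Lambda\,\mathbb E(\Delta\mathcal B)^2$ in expectation.

Let $j=(|S|-k)_+$. Initially, $\mathcal E+W(\mathcal B)\le-\alpha_0Z+\Lambda(k+2)$. At the end, it is at least $-Q_{\mathbf b}(S)+\Lambda j^2$. With (14), this gives

$$\mathbb E\,Q_{\mathbf b}(S)\ge\alpha_0Z+\Lambda\,\mathbb E[j^2-Kj]-O(\Lambda k).$$

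If $j>0$, Lemma 1 gives $Q_{\mathbf b}(S)/|S|\le Q^*/k$, and it shows that line 5 loses at most $jQ^*/k\le2jZ/k$ in expectation. For every real $j$,

$$\Lambda j^2-(K\Lambda+2Z/k)j\ge-\frac{(K\Lambda+2Z/k)^2}{4\Lambda}=-O(Z/\sqrt k).$$

Since $\Lambda k=Z/\sqrt k$, we get $\mathbb E\,Q_{\mathbf b}(L)\ge(\alpha_0-O(k^{-1/2}))Z$. The claim follows from $Z\ge(1-1/k)Q^*$. □

**Theorem 4** (Performance Guarantee for OM and OMin)**.** *There is a randomized polynomial-time algorithm with the following property. For every undirected network with edge weights at most 1, all internal opinions in $[0,1]$ with $\mathbf s\ne\mathbf 0$, and every $k$, it returns a set $L$ of $k$ OLs with*

$$\mathbb E\,\mathcal F(L)\ge\tfrac45\,\mathcal F(L^o).$$

*The decrease $\mathcal R(L)=\mathcal H(\emptyset)-\mathcal H(L)$ of the same set satisfies*

$$\mathbb E\,\mathcal R(L)\ge\max\Big\{\big(1-\tfrac1e\big)\mathcal R(L^o),\ \ \tfrac45\mathcal R(L^o)-\frac{\mathcal I}{4\bar s},\ \ \frac{16\sqrt\chi}{5(1+\sqrt\chi)^2}\,\mathcal R(L^o)\Big\},$$

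*where the last term is omitted if $s_{\min}=0$.*

*Proof.* Since $\alpha_0>4/5$, there is an absolute constant $k_0$ above which Theorem 3 gives ratio $4/5$. For $k\le k_0$, examine all $k$-sets.

For $k>k_0$, run CRA on each applicable vector $\mathbf b$ of Theorem 1. Also run GA, which has ratio $1-1/e$ for the monotone submodular function $\mathcal R$ [Nemhauser *et al.*, 1978; Gionis *et al.*, 2013]. Return the candidate with the smallest $\mathcal H$. It also has the largest $\mathcal F$ and the largest $\mathcal R$, so Theorem 1 with $\alpha=4/5$ gives the remaining bounds. □

The first term of the maximum recovers (1) without its additive error. The coefficient in the last term is $4/5$ at $\chi=1$, and it exceeds $0.636>1-1/e$ for all $\chi\le7$.

## 7 Conclusion

We have raised the approximation ratio of OM from $1-1/e$ to $4/5$ on undirected networks with edge weights at most 1, for arbitrary internal opinions. For the decrease in OMin, the same ratio holds up to a loss governed by the spread of the opinions.

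The price is a semidefinite program, and exhaustive search for bounded $k$. We have not optimized the constants or run experiments, and DDEA remains the practical choice on large networks. Three questions remain: the optimal ratio for OM, whether $4/5$ holds for unbounded edge weights, and whether it can be reached in nearly linear time.
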